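# The Asymptotically Sharp Separation for Rayleigh-Regular Positive Signals on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendory and Eldar proved that positive Diracs on a spherical grid can be recovered stably from their spherical harmonic coefficients of degree at most $N$, provided the support is a union of $r$ sets, each separated by $\nu r/N$. The constant $\nu$ was not specified, and experiments suggested $\nu=2\pi$. We determine how far this separation can be lowered when $r$ is fixed and $N$ is large. Separation $2\pi r/N$ never suffices, since two different signals can then have identical measurements. On the other hand, separation $(2\pi r+11\sqrt r)/N$ gives their error bound, with a non-explicit constant depending only on $r$. Without noise, $2\pi(r+1)/N$ suffices. The best value of $\nu$ therefore exceeds $2\pi$ for every $r$ and tends to $2\pi$ as $r\to\infty$.

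## I. Introduction

Positive combinations of Diracs on the sphere model directional data, such as the fiber orientations estimated in diffusion MRI. An instrument sees only their low-degree spherical harmonic coefficients. This paper asks how densely the Diracs may be placed before those coefficients stop determining them.

Bendory and Eldar [1] gave a sufficient condition, adapting the work of Morgenshtern and Candès [2] on the torus. If the support splits into $r$ sets, each separated by $\nu r/N$, then a convex program recovers the signal stably. Their proof multiplies $r$ polynomials of degree $N/r$, one for each set. Thus $\nu$ is the constant needed for a single separated set, whose existence was shown in [3].

The value of this constant is not known. The experiments in [4] indicate $2\pi$, which is the value quoted in [1]. For one separated set, Kunis, Möller and von der Ohe [5] proved noiseless recovery with a constant of about $15\pi$, and [6] gives an explicit analysis for signed measures. In the plane, Chen and Moitra [7] used hexagonal lattices to produce exponentially close measurements up to the constant $4\pi/\sqrt3$. For general $r$, the question of the best constant is raised in [2, Sec. 2.3], where the bounds on the circle differ by a factor of $1.87$. The multivariate estimates in [8] also rely on a product over separated subsets.

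We show that, for large $N$, the optimal separation on the sphere is $(2\pi r+O(\sqrt r))/N$, and that it is always larger than $2\pi r/N$. The lower bound is an explicit pair of signals near the equator. A second example shows that a single set needs $\nu\ge4\pi/\sqrt3$, even without noise. Hence the product construction cannot reach the optimal constant, and our upper bounds treat all $r$ sets together.

Section II sets up the problem and Section III states the results. Section IV constructs the examples. Sections V and VI prove the recovery theorems, and Section VII lists what remains open.

## II. Problem Formulation and Background

Let $\rho$ be the geodesic distance on $\mathbb S^2$. A set is *$\Delta$-separated* if its distinct points are at distance at least $\Delta$. Let $V_N$ be the span of the spherical harmonics of degree at most $N$, that is, the polynomials of degree at most $N$ restricted to $\mathbb S^2$. Let $P_N$ be the orthogonal projection onto $V_N$. We consider signals
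$$f=\sum_{x\in X}c_x\delta_x,\qquad c_x>0 .$$

**Definition II.1** ([1], [2]). We write $f\in\mathcal R_+(\mu,r;N)$ if $X$ is a disjoint union of $r$ sets, each $\mu/N$-separated.

A *grid* $\mathbb S^2_L$ is any $1/L$-separated subset of $\mathbb S^2$, and $\mathrm{SRF}:=L/N$ is the super-resolution factor. Suppose $f$ lies on the grid and we observe $s$ with $\|s-P_Nf\|_{L^1}\le\delta$, where the norm is taken with respect to surface measure. The program of [1] is
$$\text{find } g\ge0 \text{ on } \mathbb S^2_L\quad\text{subject to}\quad\|s-P_Ng\|_{L^1}\le\delta. \tag{II.1}$$

**Theorem II.2** (Bendory and Eldar [1]). *There are constants $\nu,C_1>0$ such that, for $f\in\mathcal R_+(\nu r,r;N)$ on the grid and large $N$ and SRF, every solution $\hat f$ of (II.1) obeys $\|\hat f-f\|_{\ell_1}\le4C_1^{-r}r^{2r}\mathrm{SRF}^{2r}\delta$.*

We will use the following classical result, writing psh for plurisubharmonic.

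**Theorem II.3** (Hörmander [9, Thm. 4.4.2]). *Let $\varphi$ be psh on $\mathbb C^d$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$. Then $\bar\partial v=\omega$ has a solution with*
$$\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|\omega|^2e^{-\varphi}.$$

## III. Main Results

The first lower bound applies to every recovery method.

**Theorem III.1.** *Let $r\ge1$ and $\mu<2\pi r+\frac1{\pi r}$. For all sufficiently large $N$ there are $f,f'\in\mathcal R_+(\mu,r;N)$ with disjoint nonempty supports and $P_Nf=P_Nf'$. They lie on a common grid with $\mathrm{SRF}=1$.*

For $r=1$, the program (II.1) fails at a still larger separation.

**Theorem III.2.** *Let $\nu<4\pi/\sqrt3$. For all sufficiently large $N$ there is a $\nu/N$-separated set $X$ on which no nonzero nonnegative element of $V_N$ vanishes identically. If $f$ is a positive signal with support $X$, then every sufficiently dense grid carries a signal $g\ge0$, supported outside $X$, with $P_Ng=P_Nf$.*

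The next two theorems show that Theorem III.1 has the right leading term.

**Theorem III.3.** *For each $r\ge1$ there are $N_0(r)$ and $C_r$ with the following property. Let $N\ge N_0(r)$ and $\mathrm{SRF}\ge1$, and let $f\in\mathcal R_+(2\pi r+11\sqrt r,\,r;N)$ lie on the grid. Then every solution $\hat f$ of (II.1) satisfies*
$$\|\hat f-f\|_{\ell_1}\le C_r\,\mathrm{SRF}^{2r}\,\delta .$$

**Theorem III.4.** *Let $r\ge1$, and let $N$ be sufficiently large in terms of $r$. Every $f\in\mathcal R_+(2\pi(r+1),r;N)$ is the only nonnegative measure on $\mathbb S^2$ with projection $P_Nf$.*

Let $\mu_{\rm st}(r)$ and $\mu_{\rm ex}(r)$ be the infima of those $\mu$ for which the conclusions of Theorems III.3 and III.4, respectively, hold on $\mathcal R_+(\mu,r;N)$ for all large $N$.

**Corollary III.5.** *For every $r\ge1$,*
$$\frac1{\pi r}\le\mu_{\rm st}(r)-2\pi r\le11\sqrt r,\qquad\frac1{\pi r}\le\mu_{\rm ex}(r)-2\pi r\le2\pi .$$
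*Moreover, $\mu_{\rm st}(1)$ and $\mu_{\rm ex}(1)$ are at least $4\pi/\sqrt3$.*

*Remark III.6.* The constants $N_0(r)$ and $C_r$ come from a compactness argument. They do not depend on the grid or the signal, but we do not estimate their growth in $r$.

## IV. Proofs of Theorems III.1 and III.2

### A. Proof of Theorem III.1

A parallel at latitude $\beta$ is shorter than the equator by only $O(\beta^2)$. The number of parallels that fit below it is linear in $\beta$, and each of them cancels one more degree.

We may assume $\mu\ge2\pi r$. Put $\Delta=\mu/N$ and $\beta=1/(\pi r)$. Take $J=\lfloor2\beta/\Delta\rfloor+1$ parallels, at latitudes $\vartheta_j=-\beta+(j-1)\Delta$. Let $K_0$ be the largest number of equally spaced, $\Delta$-separated points on the parallel of latitude $\beta$, and put $K=rK_0$. As $N\to\infty$,
$$(K+J)\Delta\to2\pi r\cos\beta+2\beta\ge2\pi r-\pi r\beta^2+2\beta=2\pi r+\frac1{\pi r}>\mu .$$
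So for large $N$ we have $N\le K+J-2$, and also $N<3K$.

For $0\le k<2K$, let $x_{j,k}$ have latitude $\vartheta_j$ and longitude $\pi k/K$. Define
$$c_j=\frac{(\cos\vartheta_j)^{-K}}{\prod_{i\ne j}|\sin\vartheta_j-\sin\vartheta_i|},\qquad f=\sum_{j+k\text{ even}}c_j\delta_{x_{j,k}},\qquad f'=\sum_{j+k\text{ odd}}c_j\delta_{x_{j,k}} .$$
Each signal has $K$ equally spaced points on each parallel. Assigning them cyclically to $r$ sets shows that $f,f'\in\mathcal R_+(\mu,r;N)$. By the triangle inequality, the points $x_{j,k}$ are separated by at least $\Delta/(2r)>1/N$, so they form a grid with $L=N$.

The space $V_N$ is spanned by the functions
$$Y=e^{im\phi}(\cos\vartheta)^{|m|}p(\sin\vartheta),\qquad\deg p\le N-|m| .$$
The sum $\sum_k(-1)^ke^{i\pi mk/K}$ vanishes unless $m$ is an odd multiple of $K$. Since $N<3K$, only $m=\pm K$ remains. In that case
$$\langle f-f',Y\rangle=\pm2K\sum_{j=1}^J\frac{p(\sin\vartheta_j)}{\prod_{i\ne j}(\sin\vartheta_j-\sin\vartheta_i)} .$$
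The sum is a divided difference of order $J-1$. It vanishes because $\deg p\le N-K\le J-2$. ∎

### B. Proof of Theorem III.2

We use hexagonal lattices, as in [7]. They fit on the sphere only in patches, but positivity turns the resulting approximate cancellation into an exact statement.

Fix $\nu<\nu'<4\pi/\sqrt3$. Divide $\mathbb S^2$ into finitely many small geodesic triangles. Each is the image of a triangle in a tangent plane under the radial projection $\Phi$. This map is 1-Lipschitz and sends lines to great circles. Choose the triangles so small that, on each of them, $\Phi$ multiplies distances by at least $\nu/\nu'$.

In each planar triangle take a hexagonal lattice of spacing $\nu'/N$. Project it, and delete the points within $\nu/N$ of an edge. The remaining set $X$ is $\nu/N$-separated.

Suppose that, for infinitely many $N$, some $q_N\in V_N$ with $q_N\ge0$ and $\max q_N=1$ vanishes on $X$. Along a subsequence, the maximum is attained at points $\Phi(v_N)$ of one triangle. By Bernstein's inequality on great circles, a subsequence of $q_N(\Phi(v_N+x/N))$ converges locally to a function $Q$ whose directional derivatives of all orders are bounded by 1. Thus $Q$ is entire, and
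$$Q(0)=1,\qquad Q\ge0\text{ on }\mathbb R^2,\qquad|Q(x+iy)|\le e^{|y|}.$$

Along a further subsequence, the dilated triangles tend to a plane, a half-plane or a sector. Hence $Q$ vanishes on $\Lambda\cap\Omega$, where $\Omega$ is a translated open cone and $\Lambda$ is a translated hexagonal lattice of spacing $\nu'$. The nonzero dual frequencies of $\Lambda$ have length at least $4\pi/(\sqrt3\nu')>1$.

Suppose the disc of radius $t\ge1$ about $p$ lies in $\Omega$, and let $G(x)=e^{-|x-p|^2/(2t)}$. Shifting the contour gives
$$|\widehat{QG}(\xi)|\le2\pi t\,e^{-t(|\xi|-1)^2/2},\qquad|\xi|>1 .$$
Also $\sum_\Lambda QG=O(e^{-ct})$, since the terms within distance $t$ of $p$ vanish. Poisson summation now gives $\int QG=O(e^{-ct})$ for some $c>0$. As $Q$ is nonnegative and 1-Lipschitz, $Q(p)^3=O(e^{-ct})$.

So $Q$ decays exponentially along a ray from the origin. But a nonzero entire function $F$ of exponential type, bounded on $\mathbb R$, satisfies $\int\log|F(t)|\,(1+t^2)^{-1}dt>-\infty$ [10]. This contradicts $Q(0)=1$ and proves the first assertion.

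Now fix $N$ and $f$. If a grid carries no suitable $g$, Farkas' lemma gives $q\in V_N$ with $\|q\|_\infty=1$, $\langle f,q\rangle<0$, and $q\ge0$ at the grid points outside $X$. If this happened for arbitrarily dense grids, a limit of these $q$ would be nonzero and nonnegative and would vanish on $X$. ∎

## V. Proof of Theorem III.3

We build a psh weight with the optimal growth, use it to prove a uniqueness result in the plane, and then pass to the sphere.

Interpolation by singular weights and Theorem II.3 goes back to Bombieri [11]; see [12] for band-limited functions of one variable. Combining a divisor with a second weight is a device from algebraic geometry [13]. The passage through weak limits is Beurling's method.

### A. Two lemmas

**Lemma V.1.** *Let $d\ge2$, let $Z\subset\mathbb R^d$ be 1-separated, and put $s(x)=\min\{\frac12,\operatorname{dist}(x,Z)\}$. Then*
$$u_Z(x+iy)=\tfrac12\log\big(\sin^2\pi s(x)+\sinh^2\pi|y|\big)$$
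*is psh on $\mathbb C^d$.*

*Proof.* Away from $Z$ the function has a locally Lipschitz gradient, and it tends to $-\infty$ at $Z$. So it suffices to check the Levi form almost everywhere. Where $s(x)=\frac12$, the function equals $\log\cosh\pi|y|$, which is convex.

Elsewhere, after translating and rescaling, we must treat $F(|x|,|y|)$, where
$$F(s,t)=\log D,\qquad D=\cosh t-\cos s,\qquad0<s<\pi,\quad t>0 .$$
Put $p=\sin s/s$, $q=\sinh t/t$, $a=p/D$ and $b=q/D$. Further put
$$\alpha=F_{ss}=-F_{tt}=\frac{\cos s\cosh t-1}{D^2},\qquad\beta=F_{st}=-\frac{\sin s\sinh t}{D^2},$$
so that $\alpha^2+\beta^2=D^{-2}$. With $\hat x=x/|x|$ and $\hat y=y/|y|$, four times the Levi matrix is
$$(a+b)I+(\alpha-a)\hat x\hat x^T-(\alpha+b)\hat y\hat y^T+i\beta(\hat x\hat y^T-\hat y\hat x^T).$$
It is positive on the orthogonal complement of $\hat x$ and $\hat y$. On their span it has trace $a+b>0$ and determinant
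$$\big(1-(\hat x\cdot\hat y)^2\big)\big[(a-\alpha)(b+\alpha)-\beta^2\big].$$
Multiplying the square bracket by $2D^3$ gives
$$(\cosh t+1)(q-1)(1-\cos s)(1+p)-(\cosh t-1)(q+1)(1+\cos s)(1-p).$$
This is nonnegative, as one sees by multiplying the two inequalities
$$3(\cosh t+1)(q-1)\ge(\cosh t-1)(q+1),\qquad(1-\cos s)(1+p)\ge3(1+\cos s)(1-p).$$
They are equivalent to the nonnegativity of
$$\sinh t\,(2+\cosh t)-t(1+2\cosh t)\quad\text{and}\quad\sin s\,(2+\cos s)-s(1+2\cos s).$$
Both expressions vanish at 0. Their derivatives are $2\sinh t\,(\sinh t-t)\ge0$ and $2\sin s\,(s-\sin s)\ge0$. ∎

For $\zeta=x+iy$, the formula gives, up to absolute constants,
$$e^{u_Z(\zeta)}\asymp\min\{1,\operatorname{dist}(\zeta,Z)\}\,e^{\pi|y|}. \tag{V.1}$$

We say that a function *vanishes to order $k$* at a point if its derivatives of order less than $k$ vanish there.

**Lemma V.2** (Newton interpolation). *Let $x_1,\dots,x_k$ lie in the unit disc, with repetitions allowed, and let $g\in C_c^\infty(\mathbb R^2)$. There is a polynomial $H$ of degree less than $k$, with coefficients at most $C_k\|g\|_{C^{k-1}}$, such that $g-H$ vanishes to order $m$ at each point listed $m$ times.*

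*Proof.* On the disc, write $g=g(x_1)+\sum_j(x-x_1)_j\,g_j$, where $g_j(x)=\int_0^1\partial_jg(x_1+t(x-x_1))\,dt$. Repeat this for each $g_j$ with the points $x_2,\dots,x_k$, and discard the final remainder. ∎

### B. Uniqueness in the plane

Put $\kappa=\pi\sqrt{3r}$.

**Proposition V.3.** *Let $Z_1,\dots,Z_r\subset\mathbb R^2$ be 1-separated, let $Z$ be their union, and let $m(z)=\#\{i:z\in Z_i\}$. Let $\sigma$ be a distribution supported on $Z$, of order less than $m(z)$ at each $z$. Assume that $|\langle\sigma,g\rangle|\le C\|g\|_{C^r}$ whenever $g$ is supported in a disc of radius 1. If $\hat\sigma=0$ on $\{|\xi|<\tau\}$ for some $\tau>\pi r+\kappa$, then $\sigma=0$.*

The idea is that the spectral gap forces a function of bandwidth $\kappa$ that is small on the support of $\sigma$ to have small derivatives there. A dimension count then produces a function that violates this.

*Proof.* Suppose $\sigma\ne0$, and translate so that $0\in\operatorname{supp}\sigma$. Fix $\eta\in(0,1)$ with $(1+\eta)\pi r+\kappa+3\eta<\tau$.

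Choose $\psi$ with $\psi(0)=1$ and spectrum in $\{|\xi|\le\eta\}$, such that $\psi$ and each of its derivatives are $O(e^{-\sqrt{|x|}})$. The Fourier transform of a suitable Gevrey bump has these properties. Replace $\sigma$ by $\psi\sigma$, whose spectral gap has radius $\tau-\eta$.

Let $\theta>0$ be small. The constants $c,C$ may depend on $r$, $\sigma$ and $\psi$, but not on $\theta$ or on the objects $\varepsilon,P,z_0$ below. We write $B(z,t)$ for a ball in $\mathbb C^2$. For $z\in Z$ define
$$a(z)=\sup\big\{|\langle\sigma,g\rangle|:\ \operatorname{supp}g\subset\{|x-z|<\theta\},\ |\partial^\alpha g|\le\theta^{-|\alpha|}\text{ for }|\alpha|\le r\big\},$$
$$d(z)=\prod_{i=1}^r\min\{1,\theta+\operatorname{dist}(z,Z_i)\},\qquad w(z)=a(z)d(z).$$
Then $\theta^r\le d(z)\le\theta$, and
$$w(z)\le C\theta^{-r}e^{-\sqrt{|z|}},\qquad w(0)\ge c\theta^r. \tag{V.2}$$
For the second bound, test $\sigma$ against a fixed monomial times a cutoff at scale $\theta$.

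Let $\mathcal B$ be the set of entire functions with $|P(x+iy)|\le e^{\kappa|y|}$. By Bernstein's inequality, $\kappa^{-1}\partial_j$ maps $\mathcal B$ into itself. Write $\|P\|_z=\sup_{B(z,3\theta)}|P|$.

**Step 1: one derivative.** Let $P\in\mathcal B$, $z_0\in Z$, $j\in\{1,2\}$ and $0<\varepsilon<1$. Suppose that $\partial_jP(z_0)\ne0$ and
$$|\partial_jP-\partial_jP(z_0)|\le\tfrac12|\partial_jP(z_0)|\quad\text{on }B(z_0,2\theta). \tag{V.3}$$
We claim that
$$\theta\,w(z_0)|\partial_jP(z_0)|\le C\varepsilon^{-1}\theta^\eta\sup_{z\in Z}w(z)\|P\|_z^{1-\varepsilon}. \tag{V.4}$$

The open ball $B(z_0,\frac12)$ contains at most one point of each $Z_i$. So there is a radial cutoff $\chi$, supported in this ball and equal to 1 on $B(z_0,\frac18)$, with $|\nabla\chi|\le C$ and $\operatorname{dist}(\{0<\chi<1\},Z)\ge c$.

Call $z\in Z$ *inner* if $\chi(z)=1$ and *outer* otherwise, and split $\sigma=\sigma_{\rm in}+\sigma_{\rm out}$ accordingly. List the inner points as $x_1,\dots,x_k$, repeating each $z$ exactly $m(z)$ times. Then $k\le r$.

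*The local test function.* Take $g$ admissible for $a(z_0)$ with $|\langle\sigma,g\rangle|\ge a(z_0)/2$. Put
$$F=\psi(\cdot-z_0)\frac{\partial_jP}{\partial_jP(z_0)},\qquad\Pi(\zeta)=\prod_{|x_l-z_0|\ge4\theta}\Big(1-\frac{(\zeta-z_0)\cdot(x_l-z_0)}{|x_l-z_0|^2}\Big).$$
On $B(z_0,2\theta)$ we have $c\le|F\Pi|\le C$. By Cauchy's estimates, the derivatives of $g/(F\Pi)$ of order $i\le r$ are at most $C\theta^{-i}$.

Let $k'\ge1$ be the number of listed points with $|x_l-z_0|<4\theta$. Interpolate $g/(F\Pi)$ at these points by Lemma V.2, and multiply the result by $\Pi$. This gives a polynomial $H$ such that $FH-g$ vanishes to order $m(z)$ at every inner point $z$. Hence
$$\langle\sigma_{\rm in},FH\rangle=\langle\sigma,g\rangle. \tag{V.5}$$
On $B(z_0,1)$ it satisfies
$$|H|\le C\theta^{1-k'}\prod_{|x_l-z_0|\ge4\theta}|x_l-z_0|^{-1}\le CA,\qquad A:=\frac\theta{d(z_0)} .$$

*The global test function.* By Lemma V.1, the weight
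$$\varphi=2(1-\varepsilon)\log|P|+2(1+\eta)\sum_{i=1}^ru_{Z_i}+2\sum_{l=1}^k\log|\zeta-x_l|$$
is psh. On the support of $\nabla\chi$, (V.1) gives $e^{-\varphi}\le C|P|^{2\varepsilon-2}$.

The psh function $|P|^{2\varepsilon}$ is bounded by $C$ on $B(z_0,1)$, so its Laplacian has mass at most $C$ on $B(z_0,\frac12)$. Off the zeros of $P$, this Laplacian is at least $4\varepsilon^2|\partial_jP|^2|P|^{2\varepsilon-2}$. Thus the closed form $\omega=H\,\partial_jP\,\bar\partial\chi$ satisfies $\int|\omega|^2e^{-\varphi}\le CA^2\varepsilon^{-2}$.

Theorem II.3, centered at $z_0$, gives $v$ such that $G=\chi H\partial_jP-v$ is entire and
$$\int|v|^2e^{-\varphi}(1+|\zeta-z_0|^2)^{-2}\le CA^2\varepsilon^{-2}. \tag{V.6}$$
Put $\Psi=\psi(\cdot-z_0)G$. We draw three conclusions from (V.6).

First, the mean value inequality on unit balls bounds $|G|$ by a polynomial times $e^{((1+\eta)\pi r+\kappa)|y|}$. By the Paley–Wiener–Schwartz theorem, $\Psi$ is a Schwartz function with spectrum inside the gap. So $\langle\sigma,\Psi\rangle=0$.

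Second, near an inner point $z$ the function $v$ is holomorphic, and $e^{-\varphi}$ is at least a constant times $|\zeta-z|^{-2m(z)-2}$. So $v$ vanishes to order $m(z)$ there. By (V.5),
$$|\langle\sigma_{\rm in},\Psi\rangle|\ge\tfrac12a(z_0)|\partial_jP(z_0)| .$$

Third, let $z$ be outer. On $B(z,3\theta)$ we have $G=-v$, and by (V.1),
$$e^{\varphi/2}\le C\|P\|_z^{1-\varepsilon}d(z)^{1+\eta}(1+|z-z_0|)^r .$$
The mean value inequality on balls of radius $\theta$, together with $d(z)\le\theta$, gives
$$\sup_{B(z,2\theta)}|G|\le CA\varepsilon^{-1}\theta^{\eta-2}\|P\|_z^{1-\varepsilon}d(z)(1+|z-z_0|)^{r+2}.$$
Split $\Psi$ near the outer points by a partition of unity at scale $\theta$, subordinate to the discs $\{|x-z|<\theta\}$. By Cauchy's estimates, the piece at $z$ contributes at most $Ca(z)e^{-\sqrt{|z-z_0|}}\sup_{B(z,2\theta)}|G|$. Each unit disc contains at most $C$ points of $Z$, so summing gives
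$$|\langle\sigma_{\rm out},\Psi\rangle|\le CA\varepsilon^{-1}\theta^{\eta-2}\sup_zw(z)\|P\|_z^{1-\varepsilon}.$$
The inner and outer contributions add up to zero, and (V.4) follows.

**Step 2: all derivatives.** For small $\theta$, every $P_0\in\mathcal B$ satisfies
$$E:=\sup_{\alpha,\,z\in Z}(10\theta)^{|\alpha|}w(z)|\partial^\alpha P_0(z)|\le\max\Big\{\sup_{z\in Z}w(z)|P_0(z)|,\ \exp(-\theta^{-\eta/2})\Big\}. \tag{V.7}$$

We may assume $E>0$ and $10\theta\kappa<1$. By (V.2) and Bernstein's inequality, the supremum is attained at some pair $(\alpha,z_0)$. If $\alpha=0$, there is nothing to prove.

Otherwise write $\partial^\alpha=\partial_j\partial^\beta$, and put $P=\kappa^{-|\beta|}\partial^\beta P_0\in\mathcal B$ and
$$M=10\theta\,w(z_0)|\partial_jP(z_0)|=(10\theta\kappa)^{-|\beta|}E\ge E .$$
By maximality, $(10\theta)^{|\gamma|}w(z)|\partial^\gamma P(z)|\le M$ for all $\gamma$ and $z$. Summing Taylor series gives $w(z)\|P\|_z\le e^{0.3\sqrt2}M\le2M$. It also gives (V.3), because $e^{0.2\sqrt2}-1<\frac12$.

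Now (V.4) yields $M^\varepsilon\le C\varepsilon^{-1}\theta^\eta(\sup w)^\varepsilon$. Take $\varepsilon=\theta^{\eta/2}$. Then, for small $\theta$,
$$M\le C\theta^{-r}(C\theta^{\eta/2})^{1/\varepsilon}\le e^{-1/\varepsilon},$$
which proves (V.7).

**Step 3: a dimension count.** Let $h=(3r/2)^{-1/2}$. Tile the plane by half-open squares whose side $T\ge30$ is a fixed multiple of $h$. Each square contains $\frac32rT^2$ points of $h\mathbb Z^2$. By comparing areas, it contains at most $\frac4\pi r(T+1)^2$ points of $Z$.

Put $\ell=\lceil\log(1/\theta)\rceil$ and $\lambda_k=\theta^{2\ell k}$. Let $S_k$ be the set of squares containing a point $z\in Z$ with $w(z)\ge\lambda_k$. By (V.2), for small $\theta$,
$$1\le|S_1|\le\dots\le|S_{\ell+1}|\le C\ell^{12}<1.1^\ell .$$
Hence $|S_{k+1}|\le1.1\,|S_k|$ for some $k\le\ell$.

With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, consider
$$P_0(x)=\sum_pc_p\operatorname{sinc}\frac{x_1-p_1}h\,\operatorname{sinc}\frac{x_2-p_2}h,$$
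where $p$ runs over the points of $h\mathbb Z^2$ in the squares of $S_k$. Since $1.1\cdot\frac4\pi(31/30)^2<\frac32$, there are more coefficients than there are points of $Z$ in the squares of $S_{k+1}$. So we can make $P_0$ vanish at all those points, with $\sum|c_p|=1$.

Then $P_0\in\mathcal B$, because $\sqrt2\pi/h=\kappa$. Also $\log(1/\lambda_{k+1})\le C\ell^3$, so the right side of (V.7) is at most $\lambda_{k+1}$ for small $\theta$.

On the other hand, $|P_0(p)|=|c_p|\ge c\ell^{-12}$ for some $p$. Its square contains a point $z$ with $w(z)\ge\lambda_k$. The Taylor polynomial of degree $\ell$ at $z$ approximates $P_0(p)$ to within $(2T\kappa)^{\ell+1}/(\ell+1)!$. Thus $|\partial^\alpha P_0(z)|\ge c\ell^{-12}\ge\theta$ for some $|\alpha|\le\ell$.

It follows that $E\ge\theta^{\ell+1}\lambda_k>\lambda_{k+1}$, contradicting (V.7). ∎

### C. Passing to the sphere

Let $\mu=2\pi r+11\sqrt r$, $\Delta=\mu/N$ and $n=\lfloor N/2\rfloor$. Since $\pi\sqrt3<5.5$, we have $n\Delta\to\mu/2>\pi r+\kappa$.

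An orthonormal frame $(e_1,e_2,p)$ gives coordinates $u=(x\cdot e_1,x\cdot e_2)/\Delta$ on the hemisphere about $p$. Fix a cutoff $\chi_0$, supported in $\{|u|<\frac14\}$ and equal to 1 on $\{|u|\le\frac18\}$. For a measure $\sigma$ on $\mathbb S^2$, define
$$\|\sigma\|_*=\sup_{\text{frames}}\ \max_{|\alpha|\le r}|\langle\sigma,\chi_0u^\alpha\rangle| .$$

**Lemma V.4.** *Let $N\ge N_0(r)$, and let $X$ be a union of $r$ sets that are $\Delta$-separated. Every signed measure $\sigma$ supported on $X$ and one further point satisfies $\|\sigma\|_*\le C_r\,n^{-1}\|P_n\sigma\|_{L^2}$.*

*Proof.* The support of $\chi_0$ contains at most $r+1$ atoms. So Lemma V.2 gives, in every frame,
$$|\langle\sigma,g\rangle|\le C\|\sigma\|_*\|g\|_{C^r}\quad\text{if }\operatorname{supp}g\subset\{|u|\le\tfrac18\}. \tag{V.8}$$

Suppose the lemma fails. Then there are $N\to\infty$ and $\sigma_N$ with $\|\sigma_N\|_*=1$ and $\|P_n\sigma_N\|_{L^2}=o(n)$. Use frames in which the supremum is nearly attained.

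By (V.8), a subsequence converges to a distribution $\sigma\ne0$ on $\mathbb R^2$ that obeys the bound in Proposition V.3. We may assume that the $r$ sets converge locally to 1-separated sets $Z_i$. We may also assume that the further point either converges to some $u_*$ or escapes to infinity.

Let $z\ne u_*$. At most $m(z)$ atoms converge to $z$. Any product of $m(z)$ affine functions vanishing at $z$ is a limit of products vanishing at these atoms. Hence $\sigma$ has order less than $m(z)$ at $z$. Likewise, it has order at most $m(u_*)$ at $u_*$.

Fix $\tau>\pi r+\kappa$ and $0<\gamma<1$ with $\tau+2\gamma<\mu/2$, and put $J=\lfloor\gamma/\Delta\rfloor$. For $0\le t\le\tau$ and a unit vector $e\perp p$, let
$$G_N(x)=\Big(\frac{1-\cos J\rho}{J^2(1-\cos\rho)}\Big)^2(x\cdot p+i\,x\cdot e)^{\lfloor t/\Delta\rfloor},\qquad\rho=\rho(x,p).$$
The first factor is a squared Fejér kernel, so $G_N\in V_n$ for large $N$. By Bernstein's inequality and the quotient rule, the derivatives of $G_N$ of order $k\ge0$ are $O(\Delta^{-k}(1+\rho/\Delta)^{-4})$. In particular $\|G_N\|_{L^2}=O(\Delta)$, and therefore $\langle\sigma_N,G_N\rangle\to0$.

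Locally, $G_N$ converges with all derivatives to $\psi_0(u)e^{it\,e\cdot u}$, where $\psi_0=\operatorname{sinc}^4(\gamma|u|/2\pi)$. The tails are uniformly small by (V.8) and the decay just noted. So the Fourier transform of $\psi_0\sigma$ vanishes on $\{|\xi|\le\tau\}$. Also $\psi_0\sigma\ne0$, since $\psi_0$ has no zero in $\{|u|\le\frac14\}$.

If the further point escaped, this contradicts Proposition V.3. Otherwise the proposition shows that $(u-u_*)_j\psi_0\sigma=0$ for $j=1,2$. Then $\psi_0\sigma$ is a nonzero multiple of $\delta_{u_*}$, which has no spectral gap. ∎

We finish with the sum-of-squares certificate of [5] and the duality argument of [1], [2]. Put $h=\hat f-f$, and let $X$ be the set where $h<0$. It is contained in the support of $f$.

Let $\{g_j\}$ be a real orthonormal basis of $\{g\in V_n:g|_X=0\}$, and put
$$q=\frac{4\pi}{(n+1)^2}\sum_jg_j^2\in V_N .$$
Then $q=0$ on $X$, and $0\le q\le1$ by the addition theorem.

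Let $p\notin X$ be a grid point. By orthogonal projection, $\sum_jg_j(p)^2$ is the minimum of $\|P_n\sigma\|^2_{L^2}$ over the measures $\sigma=\delta_p-\sum_{x\in X}b_x\delta_x$.

In a frame at $p$, let $u^{(1)},\dots,u^{(k)}$ be the points of $X$ with $|u|<\frac14$. Here $k\le r$ and $|u^{(l)}|\ge1/(2\mu\,\mathrm{SRF})$. Testing $\sigma$ against
$$\chi_0(u)\prod_{l=1}^k\Big(|u^{(l)}|-\frac{u\cdot u^{(l)}}{|u^{(l)}|}\Big)$$
gives $\|\sigma\|_*\ge c_r\mathrm{SRF}^{-r}$. By Lemma V.4, $q(p)\ge2\alpha$, where $\alpha=c_r'\,\mathrm{SRF}^{-2r}\le\frac12$.

Thus $(q-\alpha)h\ge\alpha|h|$ on the grid, and
$$\alpha\|h\|_{\ell_1}\le\langle h,q-\alpha\rangle=\langle P_Nh,q-\alpha\rangle\le\|P_Nh\|_{L^1}\le2\delta .$$
This proves Theorem III.3. ∎

## VI. Proof of Theorem III.4

Let $\mathcal Q\cong\mathbb P^1\times\mathbb P^1$ be the projective closure of the complex sphere $\{\zeta\in\mathbb C^3:\zeta\cdot\zeta=1\}$. The complexification of $V_n$ is the space of sections of $\mathcal O(n,n)$. A curve of bidegree $(a,b)$ has degree $a+b$ in $\mathbb P^3$.

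We first show that, for its degree, no curve holds asymptotically more separated points than a great circle.

**Lemma VI.1.** *There is $\lambda=\lambda(\Delta)$, with $\lambda\Delta\to\pi$ as $\Delta\to0$, such that every irreducible curve $B\subset\mathcal Q$ of bidegree $(a,b)$ contains at most $\lambda(a+b)$ points of any $\Delta$-separated set $Z\subset\mathbb S^2$.*

*Proof.* On the complex sphere, $\zeta=x+iy$ has $x\perp y$, $|x|=\cosh t$ and $|y|=\sinh t$, where $t=\log(|x|+|y|)$. The function $t$ is psh there, since it is the maximum of $\log|(e_1+ie_2)\cdot\zeta|$ over real orthonormal pairs.

Put $\Delta'=2\sin(\Delta/2)$, $k=\pi/\Delta'$ and $u(\zeta)=u_{Z/\Delta'}(\zeta/\Delta')$. By Lemma V.1 with $d=3$, the function $u$ is psh. It satisfies
$$\log\sinh(k\sinh t)\le u\le\log\cosh(k\sinh t).$$
Let $T=k^{-1/2}$. Choose $\lambda t+c$ to equal the lower bound minus 1 at $t=T$, and the upper bound plus 1 at $t=2T$. Then $\lambda=k(1+o(1))$.

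Define $\tilde u$ to be $u$ for $t\le T$, to be $\max\{u,\lambda t+c\}$ for $T\le t\le2T$, and to be $\lambda t+c$ for $t\ge2T$. This function is psh, and it equals $\lambda\log|\zeta|+O(1)$ at infinity.

We may assume that $B$ meets $Z$. Its normalization then has $a+b$ points at infinity, counted with multiplicity. So the Laplacian of $\tilde u$ on the rest of the normalization has total mass $2\pi\lambda(a+b)$. By (V.1), each point of $Z\cap B$ contributes an atom of mass at least $2\pi$. ∎

Now let $\Delta=2\pi(r+1)/N$ and $n=\lfloor N/2\rfloor$, and let $X$ be the support of $f$. We claim that for large $N$ and every $p\notin X$, the evaluations at $X\cup\{p\}$ are linearly independent on $V_n$. The argument locating a dependent set on a curve is of Cayley–Bacharach type and follows [14].

Suppose there is a linear relation with nonempty support $\Gamma$. Comparing the areas of disjoint caps gives
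$$|\Gamma|\le(16r+o(1))\Delta^{-2}. \tag{VI.1}$$
Some nonzero form of bidegree $(k,k)$, with $k=\lfloor\sqrt{|\Gamma|}\rfloor$, vanishes on $\Gamma$. For large $N$ we have $k\le n$, because $4\sqrt r<\pi(r+1)$.

Choose a minimal family of irreducible components $B_j$ of this curve that covers $\Gamma$. Let their bidegrees be $(a_j,b_j)$, with sum $(a,b)$, so that $a,b\le k$. Let $\Gamma_j$ consist of the points of $\Gamma$ that lie on $B_j$ and on no other member of the family. These sets are disjoint, and by minimality they are nonempty.

Multiplying the relation by the equations of the other components gives a nontrivial relation on $\Gamma_j$ for the sections of
$$\mathcal L=\mathcal O(n-a+a_j,\ n-b+b_j).$$
Every section of $\mathcal L$ on $B_j$ extends to $\mathcal Q$, since $H^1(\mathcal Q,\mathcal O(n-a,n-b))=0$. Hence $H^1(B_j,\mathcal I_{\Gamma_j}\otimes\mathcal L)\ne0$.

By Serre duality, there is a nonzero map from $\mathcal I_{\Gamma_j}\otimes\mathcal L$ to $\omega_{B_j}=\mathcal O(a_j-2,b_j-2)|_{B_j}$. Both sheaves are torsion-free of rank one on an integral curve, so the map is injective with cokernel of finite length. Comparing Euler characteristics gives
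$$|\Gamma_j|\ge\deg\mathcal L|_{B_j}-\deg\omega_{B_j}=(n+2-a)b_j+(n+2-b)a_j .$$

Put $s=(a+b)/2$. Summing over $j$, and applying Lemma VI.1 to each of the $r$ sets, we obtain
$$2s(n+2-s)\le|\Gamma|\le2sr\lambda+1. \tag{VI.2}$$

If such relations existed for arbitrarily large $N$, then $s\Delta$ would have a limit point $S\le4\sqrt r$. Dividing (VI.2) by $2s\ge1$ gives $\pi(r+1)-S\le\pi r$, so $S\ge\pi$. Combining (VI.1) and (VI.2) gives
$$2S\big(\pi(r+1)-S\big)\le16r .$$
The left side is concave in $S$. At $S=\pi$ it equals $2\pi^2r$. At $S=4\sqrt r$ it is at least $(16\pi-32)r$, since $r+1\ge2\sqrt r$. Both values exceed $16r$, and this contradiction proves the claim.

Finally, let $g\ge0$ be a measure with $P_Ng=P_Nf$. For each $p\notin X$, the claim provides a real $q\in V_n$ with $q|_X=0$ and $q(p)=1$. Since $q^2\in V_N$, we have $\int q^2\,dg=\int q^2\,df=0$, so $p\notin\operatorname{supp}g$. Thus $g$ is supported on $X$, and linear independence gives $g=f$. ∎

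## VII. Conclusion

For fixed $r$ and large $N$, the separation $\nu r/N$ in the theorem of Bendory and Eldar can be lowered to $(2\pi r+11\sqrt r)/N$ while keeping the factor $\mathrm{SRF}^{2r}$. No method allows it to be lowered to $2\pi r/N$. The experimental value $\nu=2\pi$ is therefore too small as a worst-case guarantee for each $r$, and it is the correct limit as $r$ grows.

The second-order term remains open. Its order lies between $1/r$ and $\sqrt r$ for stable recovery, and between $1/r$ and $1$ for exact recovery. We also do not know whether $4\pi/\sqrt3$ is the threshold for $r=1$, or how $C_r$ and $N_0(r)$ must grow near the optimal separation.
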